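\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Optimal Minimal Margins from a Single Potential Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boosting combines base hypotheses into a weighted vote. Gr\o nlund, Larsen and Mathiasen proved that on $n$ training points, a vote of $T$ hypotheses can come within $O(\sqrt{\lg(2+n/T)/T})$ of the best possible minimal margin. Their proof repeatedly halves the number of hypotheses using Spencer's discrepancy theorem. We give a proof of about a page that needs no discrepancy theorem, no probability and no halving: we write down one function on a polytope, and its first two derivatives show that its minimizers are sparse. Descent on this function gives a deterministic polynomial time algorithm. We also give a short proof of the matching lower bound.
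\end{abstract}

\section{Introduction}
A boosting algorithm such as AdaBoost \cite{FS} turns a learner of modest accuracy into an accurate one. Given training data $D=\{(x_i,y_i)\}_{i=1}^n$ with $y_i\in\{-1,+1\}$, it obtains hypotheses $h_1,\dots,h_T$ from a class $\mathcal H$ of $[-1,1]$-valued functions and predicts with the sign of $\sum_j w_jh_j$. A standard explanation of why this generalizes \cite{SFBL} is in terms of the margins
\[
\mathrm{margin}(x_i)=\frac{y_i\sum_j w_jh_j(x_i)}{\sum_j|w_j|}.
\]
Let $\rho^*$ be the supremum of the minimal margin $\min_i \mathrm{margin}(x_i)$ over all linear combinations from $\mathcal H$. A combination with minimal margin $\rho^*-v$ is said to have \emph{gap} $v$. How small can the gap be made with only $T$ hypotheses?

Gr\o nlund, Larsen and Mathiasen \cite{GLM} answered this question. Their main theorem says that their algorithm SparsiBoost has gap $O(\sqrt{\lg(2+n/T)/T})$, and they also proved a matching lower bound. Both proofs rely on Spencer's theorem \cite{Spencer}. In this paper we prove both results directly.

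Throughout, $\lg$ is the binary logarithm, $[n]=\{1,\dots,n\}$, and $\|w\|_0$ counts the non-zero entries of $w$.

\subsection{Previous Work on Minimal Margin}
\paragraph{Upper Bounds.}
A line of work starting with Breiman \cite{Breiman} led to the algorithm AdaBoostV of R\"atsch and Warmuth \cite{RW}, which has gap $O(\sqrt{\lg(n)/T})$. Nie et al.\ \cite{Nie} conjectured that this is optimal. SparsiBoost refutes the conjecture by running AdaBoostV for more than $T$ rounds and then \emph{sparsifying} the weights, changing no margin by much.

The difficulty lies in the sparsification. In \cite{GLM}, the heavy weights are set aside, the others are split in two by Spencer's theorem, and one half is doubled while the other is dropped. This is done twice and the weights are renormalized. The whole procedure is then repeated, and the errors are summed over the rounds. Reis and Rothvoss \cite{RR} obtain the same bound, for more general norms and with equal weights, by rounding the weights one bit at a time; see also \cite[Section 1.3]{BN}.

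Either route needs a proof of Spencer's bound for rectangular matrices underneath. This can be iterated partial coloring \cite{Spencer,LM,LRR} or the regularized walk of Pesenti and Vladu \cite{PV}. Bitwise rounding on top of \cite{PV} is the simplest complete proof we know of. The recent proofs of the Koml\'os conjecture \cite{GFL,KL} give new proofs of Spencer's bound for square matrices. Applied directly to an $n\times T$ matrix they give discrepancy $O(\sqrt n)$, which suffices here only when $T=\Omega(n)$.

\paragraph{Lower Bounds.}
As observed in \cite{Nie}, a result of Klein and Young \cite{KY} forces a gap of $\Omega(\sqrt{\lg(n)/T})$ for $\lg n\le T\le\sqrt n$. The bound $\Omega(\sqrt{\lg(n/T)/T})$ of \cite{GLM} holds for $T$ up to a constant fraction of $n$. Its proof combines two-sided tail estimates for Rademacher sums \cite{MS}, a net with recursive rounding, and Spencer's theorem.

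\subsection{Our Results on Minimal Margin}
We replace both the halving and Spencer's theorem by one minimization. Among all weight vectors that move no margin by more than $\eps$, we minimize a concave function of the weights plus a power sum of the changes in the margins. At a minimizer, the first derivative in the direction of the original weights shows that few margins have moved by the full $\eps$. If many weights were non-zero, we could hold these few margins fixed and still find a direction in which the second derivative is negative. So the minimizer is sparse.

Several ingredients are borrowed. The logarithmic penalty is standard in sparse recovery \cite{CWB}, and Chen, Xu and Ye \cite{CXY} used second order conditions to explain why concave penalties have sparse local minimizers. Closest in spirit is recent work of Friedland \cite{Friedland} in convex geometry, which bounds the number of positive coefficients at a local minimum by comparing curvatures. Vaughn \cite{Vaughn} finds partial colorings for spectral sparsification by descent on a penalty minus a reward. Holding the dangerous rows fixed goes back to \cite{BF,LM}, the averaging in Lemma~\ref{lem:direction} is as in \cite{LRR} and \cite[Lemma 4.2]{PV}, and an exponent of order $\lg(n/T)$ is also used in \cite{RR}.

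Our contribution is the potential function for this problem, together with the observation that first order optimality alone bounds the number of dangerous rows. Proofs based on a walk obtain such a bound by tracking the errors over its whole history.

For the lower bound, we sample rows conditioned on their sum, which removes the need for Spencer's theorem. We then take a union bound over vertices of polytopes, which removes the net. The latter is a sample compression argument in the sense of Littlestone and Warmuth (see \cite{FW}). The one tail estimate we need follows by splitting a sum into blocks, as in \cite{MS}.

\section{SparsiBoost}
Algorithm~\ref{alg:boost} recalls SparsiBoost from \cite{GLM}. We leave it unchanged and only supply a new way of carrying out Step 3.

\begin{algorithm}[ht]
\caption{SparsiBoost \cite{GLM}}\label{alg:boost}
\textbf{Input:} Training data $D$ with $n\ge2$ points, a base learner and an integer $T\ge1$.\\[3pt]
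\textbf{1.} Run AdaBoostV for $cT$ rounds, where $c=\lceil\lg(n)/\lg(2+n/T)\rceil$. Call the result $\sum_{j=1}^m w_jh_j$.\\
\textbf{2.} Scale $w$ to have $\|w\|_1=1$, and let $U$ be the $n\times m$ matrix with entries $u_{ij}=y_ih_j(x_i)$.\\
\textbf{3.} Compute $w'$ with $\|w'\|_0\le T$, $\|w'\|_1=1$ and $\|Uw-Uw'\|_\infty=O(\sqrt{\lg(2+n/T)/T})$.\\
\textbf{4.} \textbf{Return} $\sum_j w'_jh_j$.
\end{algorithm}

Like \cite{GLM}, we use the known guarantee for Step 1 \cite{RW}. It assumes that for every distribution $q$ on the training points, the base learner returns an $h\in\mathcal H$ with $\sum_iq_iy_ih(x_i)\ge\rho^*$. Under this assumption, which we make from now on, AdaBoostV tuned for $N$ rounds returns a combination of at most $N$ hypotheses with gap $O(\sqrt{\lg(n)/N})$. The main theorem of \cite{GLM} is the following.

\begin{theorem}\label{thm:main}
SparsiBoost returns a linear combination of at most $T$ base hypotheses whose gap is $O(\sqrt{\lg(2+n/T)/T})$.
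\end{theorem}

\begin{proof}
Theorem~\ref{thm:sparse} below shows that Step 3 can be carried out. The margins before and after that step are the entries of $Uw$ and $Uw'$. Hence the final gap is at most
\[
\rho^*-\min_i(Uw)_i+\|Uw-Uw'\|_\infty
=O\Big(\sqrt{\lg(n)/(cT)}\Big)+O\Big(\sqrt{\lg(2+n/T)/T}\Big),
\]
and $\lg(n)/c\le\lg(2+n/T)$.
\end{proof}

\begin{theorem}[Sparsification Theorem]\label{thm:sparse}
Let $U\in[-1,1]^{n\times m}$, let $w\in\R^m$ have $\|w\|_1=1$, and let $T\ge1$ be an integer. Then some $w'\in\R^m$ satisfies $\|w'\|_0\le T$, $\|w'\|_1=1$ and $\|Uw-Uw'\|_\infty=O(\sqrt{\lg(2+n/T)/T})$.
\end{theorem}

By negating the negative entries of $w$ along with the corresponding columns of $U$, we may assume that $w$ lies in the simplex $\Delta=\{\alpha\in\R^m:\alpha\ge0,\ \sum_j\alpha_j=1\}$. Fix an integer $k\ge1$. Let $p$ be the least even integer with $2^{p-2}\ge2+n/k$, so that $4\le p\le4+\lg(2+n/k)$, and put
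\[
\eps=20\sqrt{p/k},\qquad z=z(\alpha)=U(\alpha-w)/\eps .
\]
Our polytope and potential function are
\[
P=\{\alpha\in\Delta:\|z(\alpha)\|_\infty\le1\},\qquad
\Phi(\alpha)=\sum_{j=1}^m\ln(1+k\alpha_j)+\frac1p\sum_{i=1}^n z_i(\alpha)^p .
\]

\begin{lemma}\label{lem:min}
Every local minimizer of $\Phi$ on $P$ has at most $3k-2$ non-zero entries.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Take $k=\lceil T/3\rceil$. The set $P$ is compact and contains $w$, so $\Phi$ has a minimizer $w'\in P$. By Lemma~\ref{lem:min}, $\|w'\|_0\le T$. By the definition of $P$, $\|w'\|_1=1$ and $\|Uw-Uw'\|_\infty\le\eps=O(\sqrt{\lg(2+n/T)/T})$.
\end{proof}

To prove Lemma~\ref{lem:min} we need a direction that changes the margins only a little.

\begin{lemma}\label{lem:direction}
Let $I\subseteq[n]$ and $J\subseteq[m]$ satisfy $|J|\ge2|I|+2$, and let $b_1,\dots,b_n\ge0$. There is a vector $d\in\R^m$ supported on $J$, with $\|d\|_2=1$, such that
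\[
\sum_jd_j=0,\qquad (Ud)_i=0\ \text{ for all }i\in I,\qquad \sum_ib_i(Ud)_i^2\le2\sum_ib_i .
\]
\end{lemma}

The two lemmas are proved in Sections~\ref{sec:min} and~\ref{sec:direction}. We first make two remarks.

\paragraph{Running Time.}
There is no need to find an exact minimizer. Section~\ref{sec:descent} shows that descent on $\Phi$ reaches a sparse point deterministically in $\tilde O(nm^3+m^4)$ real arithmetic operations, square roots included. Here $\tilde O$ hides logarithmic factors. In SparsiBoost this is $\tilde O(nT^3+T^4)$. It is slower than the expected time $\tilde O(nT+T^3)$ that \cite{GLM} quote, separately from their theorem, for an implementation with randomized discrepancy algorithms.

\paragraph{Comparison with Sampling.}
Sampling $T$ hypotheses according to $w$ gives error $O(\sqrt{\lg(n)/T})$. Our saving in the logarithm comes from the constraint $\|z\|_\infty\le1$. The power sum by itself gives $\sum_iz_i^p<k$, and thus only $\|z\|_\infty<k^{1/p}$. But the same inequality says that fewer than $k$ rows can reach $1$, so imposing the constraint costs only $O(k)$ non-zero weights.

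\subsection{Minimizers Are Sparse}\label{sec:min}
\begin{proof}[Proof of Lemma~\ref{lem:min}]
Let $\alpha$ be a local minimizer. For $t\in[0,1]$, the point $\alpha+t(w-\alpha)$ lies in $P$, and moving to it replaces $z$ by $(1-t)z$. The derivative of $\Phi$ along this segment at $t=0$ is non-negative, so
\[
\sum_iz_i^p\ \le\ \sum_j\frac{k(w_j-\alpha_j)}{1+k\alpha_j}\ <\ \sum_jkw_j\ =\ k .
\]
Hence $I=\{i:|z_i|=1\}$ has at most $k-1$ elements. Considering the cases $|z_i|\ge1/2$ and $|z_i|<1/2$, we also have
\begin{equation}\label{eq:b}
b_i:=\max\{|z_i|,1/2\}^{p-2}\le4z_i^p+k/n,
\end{equation}
and therefore $\sum_ib_i\le5k$.

Suppose that $\|\alpha\|_0\ge3k-1$. At most $k-1$ entries of $\alpha$ exceed $1/k$, so $J=\{j:0<\alpha_j\le1/k\}$ has at least $2k\ge2|I|+2$ elements. Take $d$ from Lemma~\ref{lem:direction}. Moving along $d$ preserves every constraint of $P$ that is tight at $\alpha$, so $\alpha+td\in P$ whenever $|t|$ is small. Thus $g(t)=\Phi(\alpha+td)$ has a local minimum at $0$. But
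\begin{equation}\label{eq:second}
g''(0)=-\sum_{j\in J}\frac{k^2d_j^2}{(1+k\alpha_j)^2}+\frac{p-1}{\eps^2}\sum_iz_i^{p-2}(Ud)_i^2
\end{equation}
is at most $-k^2/4+(k/400)\cdot10k<0$, a contradiction.
\end{proof}

\subsection{Finding a Direction}\label{sec:direction}
\begin{proof}[Proof of Lemma~\ref{lem:direction}]
The vectors supported on $J$ that satisfy the $|I|+1$ equations form a space of dimension $\ell\ge|J|-|I|-1\ge|J|/2$. Let $d^{(1)},\dots,d^{(\ell)}$ be any orthonormal basis of it. For each row $i$, Bessel's inequality gives
\[
\frac1\ell\sum_{s=1}^\ell(Ud^{(s)})_i^2\le\frac1\ell\sum_{j\in J}u_{ij}^2\le2 .
\]
Multiplying by $b_i$ and summing over $i$ shows that one of the basis vectors will do.
\end{proof}

This completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:sparse}.

\subsection{Computing the Weights}\label{sec:descent}
To carry out Step 3 in polynomial time, we follow the two directions used in Section~\ref{sec:min}. If $T\ge m$ we return $w$. If $T<9$ we return any vertex of $\Delta$, which has error at most $2$. Otherwise we run Algorithm~\ref{alg:descent} with $k=\lfloor T/9\rfloor$, for which again $\eps=O(\sqrt{\lg(2+n/T)/T})$.

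\begin{algorithm}[ht]
\caption{Sparsification by Descent}\label{alg:descent}
\textbf{Input:} $U\in[-1,1]^{n\times m}$, $w\in\Delta$ and an integer $T$ with $9\le T<m$.\\[3pt]
\textbf{1.} Set $\alpha\gets w$ and $\eta\gets1/\sqrt{pkm}$.\\
\textbf{2.} \textbf{While} $\|\alpha\|_0>T$:\\
\textbf{3.} \hspace{12pt} \textbf{If} $\sum_iz_i^p>2k$: \emph{retreat}, that is, set $\alpha\gets\alpha+(w-\alpha)/p$.\\
\textbf{4.} \hspace{12pt} \textbf{Else}:\\
\textbf{5.} \hspace{26pt} Let $I=\{i:z_i^p>1/2\}$, let $J=\{j:0<\alpha_j\le1/k\}$, and let $b_i$ be as in \eqref{eq:b}.\\
\textbf{6.} \hspace{26pt} Take $d$ from Lemma~\ref{lem:direction}, with its sign chosen so that $\langle\nabla\Phi(\alpha),d\rangle\le0$.\\
\textbf{7.} \hspace{26pt} Set $\alpha\gets\alpha+\tau d$ for the largest $\tau\le\eta$ that keeps $\alpha\ge0$.\\
\textbf{8.} \textbf{Return} $\alpha$.
\end{algorithm}

\begin{lemma}\label{lem:descent}
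Algorithm~\ref{alg:descent} stays in $P$ and stops after $O(pm)$ iterations.
\end{lemma}

\begin{proof}
A retreat stays in $P$ by convexity. It raises the first term of $\Phi$ by at most $\sum_jkw_j/p=k/p$. It multiplies the second term, which exceeds $2k/p$, by $(1-1/p)^p\le1/e$. So it lowers $\Phi$ by at least $k/(4p)$.

In any other iteration we have $|I|\le4k-1$, $|J|\ge8k$ and $\sum_ib_i\le9k$, so Lemma~\ref{lem:direction} applies. Along the step, each $z_i$ moves by at most $\eta\sqrt m/\eps=1/(20p)$. The rows in $I$ do not move, and the others start with $|z_i|\le2^{-1/p}\le1-1/(2p)$. Hence we stay in $P$.

At every point of the step we have $z_i^{p-2}\le(1+1/(10p))^{p}\,b_i\le2b_i$. We also have $1+k\alpha_j\le13/6$ for $j\in J$, because $k\eta=\sqrt{k/(pm)}\le1/6$. By formula \eqref{eq:second}, the second derivative of $\Phi$ in direction $d$ is at most
\[
-k^2/5+(k/400)\cdot36k\le-k^2/10
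\]
throughout the step. So $\Phi$ does not increase, and if $\tau=\eta$ it drops by at least $k^2\eta^2/20=k/(20pm)$.

Since $\Phi(w)\le k$ and $\Phi\ge0$ on $P$, there are at most $4p$ retreats and at most $20pm$ steps with $\tau=\eta$. A step with $\tau<\eta$ shrinks the support of $\alpha$, and only a retreat can enlarge it. So there are at most $(4p+1)m$ such steps.
\end{proof}

An iteration computes an orthonormal basis and multiplies it by $U$, which takes $\tilde O(nm^2+m^3)$ operations. This gives the running time stated above.

\section{Lower Bound}
As in \cite{Nie,GLM}, a matrix $A\in\{-1,+1\}^{n\times n}$ describes $n$ training points and $n$ hypotheses through $a_{ij}=y_ih_j(x_i)$. If $\|w\|_1=1$, the margins are the entries of $Aw$. Put
\[
r=\Big\lfloor\tfrac18\lg(n/T)\Big\rfloor,\qquad\gamma=\tfrac13\sqrt{r/T}.
\]
The following is the lower bound of \cite{GLM}.

\begin{theorem}\label{thm:lower}
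There is a constant $C\ge256$ such that for all positive integers $n,T$ with $\ln n\le T\le n/C$, some $A\in\{-1,+1\}^{n\times n}$ has these two properties:
\begin{enumerate}
\item Every row of $A$ sums to at least $-\sqrt n$.
\item Every $w\in\R^n$ with $\|w\|_0\le T$ and $\|w\|_1=1$ has $\min_i(Aw)_i<-\gamma$.
\end{enumerate}
\end{theorem}

In this range of parameters we have $1\le r\le T$. By the first property, uniform weights show that $\rho^*\ge-1/\sqrt n\ge-\gamma/2$. By the second, every combination of $T$ hypotheses has gap at least $\gamma/2=\Omega(\sqrt{\lg(n/T)/T})$.

Let $\mu$ be the uniform distribution on those vectors in $\{-1,+1\}^n$ whose sum is at least $-\sqrt n$. We need one estimate, which is proved in Section~\ref{sec:row}.

\begin{lemma}\label{lem:row}
Let $\ln n\le T\le n/256$. If $\|w\|_0\le T$ and $\|w\|_1=1$, then $\Pr_{a\sim\mu}[\langle a,w\rangle<-\gamma]\ge\frac14\sqrt{T/n}$.
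\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw the rows of $A$ independently from $\mu$, so that the first property holds. Suppose the second fails for some $w$. Then the polytope
\[
\mathrm{conv}\{\sign(w_j)e_j:w_j\ne0\}\ \cap\ \{u:(Au)_i\ge-\gamma\text{ for all }i\}
\]
contains $w$, and so it has a vertex $u$. Let $s\in\{-1,0,1\}^n$ be the sign pattern of $u$, and note that $\|s\|_0\le T$. A vertex is determined by its tight constraints. Hence there is a set $R$ of $\|s\|_0-1$ rows such that $u$ is the only solution of
\begin{equation}\label{eq:vertex}
u_j=0\ \text{ whenever }s_j=0,\qquad\langle s,u\rangle=1,\qquad(Au)_i=-\gamma\ \text{ for }i\in R .
\end{equation}
There are at most $2^T(en/T)^{2T}\le(4n/T)^{2T}$ possible pairs $(s,R)$.

Fix one pair and reveal the rows in $R$. The pair can arise as above only if \eqref{eq:vertex} has a unique solution $u$, this solution has sign pattern $s$ (so $\|u\|_0\le T$ and $\|u\|_1=1$), and every other row $a$ satisfies $\langle a,u\rangle\ge-\gamma$. There are at least $n/2$ other rows, and they are independent of $u$. By Lemma~\ref{lem:row}, the pair arises with probability at most $\exp(-\sqrt{nT}/8)$. So the second property fails with probability at most
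\[
\exp\Big(T\big(2\ln(4n/T)-\tfrac18\sqrt{n/T}\big)\Big),
\]
which is less than $1$ when $C$ is large enough.
\end{proof}

\subsection{A Single Random Row}\label{sec:row}
\begin{proof}[Proof of Lemma~\ref{lem:row}]
Let $a$ be uniform on all of $\{-1,+1\}^n$. It suffices to show that with probability at least $\frac14\sqrt{T/n}$, both $\langle a,w\rangle<-\gamma$ and $\sum_ja_j\ge-\sqrt n$.

Choose a set $S$ of $T$ coordinates that contains the support of $w$, and split it into $r$ blocks of size at most $2T/r$. For a block $B$, let $w_B$ be the restriction of $w$ to $B$ and let $X_B=\sum_{j\in B}a_jw_j$. Then $\E X_B^2=\|w_B\|_2^2$ and $\E X_B^4\le3\|w_B\|_2^4$. We apply the Paley--Zygmund inequality $\Pr[Y\ge\theta\,\E Y]\ge(1-\theta)^2(\E Y)^2/\E Y^2$ to $Y=X_B^2$ with $\theta=1/4$. As $X_B$ is symmetric, we get
\[
\Pr\big[X_B\le-\|w_B\|_2/2\big]\ge3/32\ge1/16,
\]
which also holds trivially if $w_B=0$. The blocks are independent, so this event occurs for all of them with probability at least $16^{-r}\ge\sqrt{T/n}$. In that case Cauchy--Schwarz gives
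\[
\langle a,w\rangle\le-\frac12\sum_B\|w_B\|_2\le-\frac12\sqrt{\frac r{2T}}\sum_B\|w_B\|_1=-\sqrt{\frac r{8T}}<-\gamma .
\]
By Chebyshev's inequality, $\sum_{j\in S}a_j<-\sqrt n$ has probability at most $T/n$. Independently of the coordinates in $S$, we have $\sum_{j\notin S}a_j\ge0$ with probability at least $1/2$. The probability we want is therefore at least $\frac12(\sqrt{T/n}-T/n)\ge\frac14\sqrt{T/n}$.
\end{proof}

\section{Conclusion}
Neither half of the optimal trade-off of \cite{GLM} between gap and number of hypotheses requires Spencer's theorem. The upper bound follows from the first and second order optimality conditions of one function, and the same two conditions give a deterministic algorithm. The lower bound follows from a fourth moment estimate and a union bound over vertices. We leave open whether descent on $\Phi$ can be made as fast as the randomized discrepancy algorithms.

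\end{document}
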